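\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\NS}{\mathcal{NS}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ket}[1]{|#1\rangle}

\title{\bf The Coordination Dilemma Characterises the Quantum Advantage in Two-Agent and Generic Finite Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
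\maketitle

\begin{abstract}
Deshpande and Kulkarni determined which of 256 cost structures let entanglement outperform common randomness in a static team of two agents with binary actions, observations and hidden state. We take an arbitrary real cost on finite action and state sets, and ask whether entanglement helps for some finite observation sets and some prior. For two agents we show that it does if and only if no-signalling correlations help, and if and only if the cost, with redundant actions removed, has a \emph{coordination dilemma}: a cycle of pairwise incentives to coordinate that contradicts itself. One prior then serves for all entangled pure states. The equivalence also holds for any number of agents when the cost lies off finitely many hyperplanes, and three qubits then suffice. Of the 256 binary cost structures, exactly 18 admit a quantum advantage when the observation sets are unrestricted, against 10 with binary observations.
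\end{abstract}

\section{Introduction}
Agents who cannot communicate may still correlate their decisions. Common randomness does not produce every correlation that their information structure permits \cite{AB}, and Deshpande and Kulkarni showed that entanglement can lower the optimal cost of a static team \cite{DK0}. In \cite{DK} they asked which costs allow this. They considered two agents with binary actions and observations, a binary hidden state, and costs given by two matrices with entries in $\{0,-1\}$. By going through the 256 pairs of matrices, they proved that a quantum advantage occurs only in the orbits of two pairs, called CAC (coordinate-anti-coordinate) and $\frac12$-CAC. In both, one state rewards matching actions and the other rewards mismatching them. They called this conflict the \emph{coordination dilemma} and suggested that it should also explain the advantage in more general teams.

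In this paper we prove a general form of that suggestion. The action and state sets are arbitrary finite sets, the cost is real valued, and a problem class consists of all finite observation sets and priors for a given cost. We define a coordination dilemma as a self-contradictory cycle of incentives to coordinate. The conflict in \cite{DK} is a cycle of length two, and longer cycles are needed in general. For two agents, we show that a class admits a quantum advantage exactly when its cost has a dilemma after redundant actions are removed. Without one, even no-signalling strategies gain nothing. For any number of agents, we prove the same equivalence for \emph{fully coupled} costs, which include all costs off finitely many hyperplanes. In these two settings, therefore, quantum and no-signalling strategies help in the same classes. This is false for individual instances \cite{LPSW}.

For two agents with binary actions, the criterion becomes three conditions that can be read off the cost table. It shows that 238 of the 246 classes eliminated in \cite{DK} have no advantage for any observation sets. The other eight include the problem of estimating a bit by the OR of two actions. They have no advantage with binary observations \cite{DK}, but acquire one with ternary observations.

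Other work on teams has fixed a particular cost. Majenz et al.\ \cite{MOST} found an advantage in the simultaneous guessing of a ternary state, and Baruah, Teli and Kulkarni \cite{BTK} vary the information structure for the CHSH cost. Ciardo \cite{Ciardo} characterises algebraically the constraint templates for which entanglement permits \emph{perfect} play on a classically unsatisfiable instance, which is a different question from lowering an expected cost. Closest to our classical arguments is the theory of valued constraint satisfaction. For two agents, optimising over no-signalling strategies is the basic linear programming relaxation studied there. Its exactness is characterised by symmetric fractional polymorphisms \cite{KTZ}, and Thapper and \v{Z}ivn\'y \cite{TZ} showed that it fails only if the costs can encode the maximum cut problem. Their encoding minimises over auxiliary variables, whose optimal values may depend on the outcomes of incompatible measurements. It therefore does not directly give a quantum strategy. A dilemma needs only auxiliary decisions that are held constant, so Bell inequalities can be embedded along it.

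Several of our tools are borrowed. Cores and the fixing of constants come from \cite{HKP,TZ}, and unary costs with two minimisers are central in \cite{TZ}. Orienting pairs of values through a graph follows \cite{KZ}, and goes back to balance in signed graphs \cite{Harary}. The use of decreasing differences follows Topkis \cite{Topkis}, although our action sets need not be lattices. Other sources are credited where they are used.

Section~\ref{sec:teams} defines the problem classes and the dilemma, and Section~\ref{sec:strategies} the strategies. Section~\ref{sec:core} reduces a class to its core. Section~\ref{sec:main} states the main theorem and eliminates the classes without a dilemma. Section~\ref{sec:adv} constructs the advantages, and Section~\ref{sec:binary} returns to binary teams.

\section{Finite Teams and the Coordination Dilemma}\label{sec:teams}
\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ for an indicator. The tuple $u$ without its $i$th entry is $u_{-i}$. A \emph{section} of a function of several variables is obtained by fixing all variables but one. The reverse of an ordered pair $e=(a,a')$ is $\bar e=(a',a)$.

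\subsection{Team decision problems and their classes}
There are $n\ge2$ agents. Agent $i$ has a finite action set $\cU_i$, and $\cU=\prod_i\cU_i$. A hidden state $w$ lies in a finite set $\Xi_W$, and the cost is a function $\ell:\cU\times\Xi_W\to\RR$.

\begin{definition}
An \emph{instance} $D$ consists of finite observation sets $\Xi_1,\dots,\Xi_n$ and a distribution $\PP$ of $(\xi_1,\dots,\xi_n,w)$. The \emph{problem class} $\cC(\ell)$ is the set of all instances, with cost $\ell$.
\end{definition}

Agent $i$ sees only $\xi_i$. A deterministic strategy is a tuple $\gamma$ of maps $\gamma_i:\Xi_i\to\cU_i$. Its cost is $J(\gamma;D)=\EE\,\ell(\gamma(\xi),w)$, where $\gamma(\xi)=(\gamma_i(\xi_i))_i$.

\begin{definition}
A product set $\cV=\prod_i\cV_i\subseteq\cU$ is \emph{sufficient} if, in every instance, the minimum of $J(\gamma;D)$ is attained by some $\gamma$ with values in $\cV$. A \emph{core} is a sufficient set that is minimal under inclusion. The cost is \emph{reduced} if $\cU$ is a core.
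\end{definition}

Cores exist by finiteness, and the restriction of $\ell$ to a core is reduced.

\subsection{Coordination dilemma}
Let $\ell$ be reduced. Let $K_i$ be the convex cone of functions on $\cU_i$ of the form
\begin{equation}\label{eq:cone}
p(a)=c+\sum_{u_{-i},w}\mu(u_{-i},w)\,\ell(a,u_{-i},w),\qquad c\in\RR,\quad \mu\ge0 .
\end{equation}
Up to scale and shift, these are the expected costs of agent $i$ under its possible beliefs about the state and the other actions. A \emph{switch} of agent $i$ is an ordered pair $(a,a')$ of distinct actions such that $\argmin p=\{a,a'\}$ for some $p\in K_i$. If $|\cU_i|=2$, both orderings of $\cU_i$ are switches.

Let $i\ne j$, $e=(a,a')\in\cU_i^2$ and $f=(b,b')\in\cU_j^2$. A \emph{context} $z$ specifies $w$ and the actions of all agents other than $i$ and $j$. Put
\begin{equation}
\Delta_z(e,f)=\ell(a,b',z)+\ell(a',b,z)-\ell(a,b,z)-\ell(a',b',z).
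\end{equation}
A positive value is an incentive to match $a$ with $b$ and $a'$ with $b'$. For switches $e,f$ of different agents, write $e\sim f$ if $\Delta_z(e,f)>0$ for some $z$. This relation is symmetric. Since $\Delta_z(e,\bar f)=-\Delta_z(e,f)$, we have $e\sim f$ if and only if $\bar e\sim\bar f$.

\begin{definition}
A \emph{coordination dilemma} of length $L$ is a sequence of switches with
\[
e_0\sim e_1\sim\dots\sim e_L=\bar e_0 .
\]
The reduced cost is \emph{fully coupled} if $e\sim f$ or $e\sim\bar f$ for all switches $e,f$ of different agents.
\end{definition}

Suppose that a cost, reduced or not, has $\Delta_z(e,f)\neq0$ for all contexts and all pairs $e,f$ of distinct actions. Then its restriction to any core is fully coupled. This covers all costs outside finitely many hyperplanes.

\subsection{Three motivating examples}
Each of the following costs is reduced. In the first, all actions are needed when $w$ is the parity of two independent uniform observed bits. In the other two, every action occurs in the unique optimum for some known state.

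\emph{Estimation by parity.} Let $\ell=-\mathbf 1[u_1\oplus u_2=w]$ on bits, which is the CAC cost of \cite{DK}. Let $e$ and $f$ be the switch $(0,1)$ of the two agents. State $0$ gives $e\sim f$ and state $1$ gives $f\sim\bar e$, a dilemma of length two.

\emph{Simultaneous guessing.} Let $\ell=-\mathbf 1[u_1=u_2=w]$ on $\{0,1,2\}$, as in \cite{MOST}. Every pair of distinct actions is a switch, and $(a,a')\sim(b,b')$ exactly when $a=b$ or $a'=b'$. There is no dilemma of length two. However, with the agents alternating, $(0,1)\sim(0,1)\sim(0,2)\sim(1,2)\sim(1,0)$.

\emph{Access to a channel.} Three agents decide whether to transmit, collisions are penalised, and a transmission by agent $w\in[3]$ is rewarded. Thus $\ell=u_1u_2+u_2u_3+u_3u_1-u_w$ with $u_i\in\{0,1\}$. No two agents have a dilemma between themselves. If $f_i$ is the switch $(0,1)$ of agent $i$, then $f_1\sim\bar f_2\sim f_3\sim\bar f_1$ is a dilemma of length three.

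\section{Strategies and Their Advantages}\label{sec:strategies}
A general strategy is a conditional distribution $Q(u|\xi)$, with cost
\[
J(Q;D)=\sum_{\xi,w,u}\PP(\xi,w)\,Q(u|\xi)\,\ell(u,w).
\]
The \emph{local} strategies $\cL$ are the mixtures of deterministic ones. The \emph{quantum} strategies $\cQ$ have the form
\[
Q(u|\xi)=\Tr\Big(\rho\,\bigotimes_iP^{(i)}_{u_i}(\xi_i)\Big),
\]
where $\rho$ is a state on a product of finite dimensional Hilbert spaces and each $\{P^{(i)}_a(\xi_i)\}_{a\in\cU_i}$ is a projective measurement. The \emph{no-signalling} strategies $\NS$ are those in which the joint action distribution of each group of agents depends only on that group's observations. They form a polytope with rational vertices.

Write $J^*_S(D)=\inf_{Q\in S}J(Q;D)$. Since $\cL\subseteq\cQ\subseteq\NS$,
\begin{equation}\label{eq:hier}
\min_\gamma J(\gamma;D)=J^*_\cL(D)\ge J^*_\cQ(D)\ge J^*_{\NS}(D).
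\end{equation}

\begin{definition}
$\cC(\ell)$ admits a \emph{quantum advantage} if $J^*_\cQ(D)<J^*_\cL(D)$ for some instance $D$. It admits a \emph{no-signalling advantage} if $J^*_{\NS}(D)<J^*_\cL(D)$ for some instance $D$.
\end{definition}

\section{Equivalence of a Class and Its Core}\label{sec:core}
The next two propositions adapt facts about cores from \cite{HKP,TZ} to teams. Their proofs are in Appendix~\ref{app:core}. The first allows us to assume that the cost is reduced.

\begin{proposition}[Restriction]\label{prop:restrict}
If $\cV$ is sufficient, there is a distribution $\omega$ on tuples $g$ of maps $g_i:\cU_i\to\cV_i$ such that
\begin{equation}\label{eq:omega}
\sum_g\omega(g)\,\ell(g(u),w)\le\ell(u,w)\qquad\text{for all }u,w .
\end{equation}
Consequently, restricting the actions to $\cV$ changes none of $J^*_\cL$, $J^*_\cQ$, $J^*_{\NS}$ in any instance.
\end{proposition}

The second allows a prior to prescribe the action taken at an observation. A \emph{symmetry} of $\ell$ is a tuple $g$ of permutations $g_i$ of $\cU_i$ with $\ell(g(u),w)=\ell(u,w)$ for all $u,w$.

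\begin{proposition}[Anchoring]\label{prop:anchor}
Let $\ell$ be reduced.
\begin{enumerate}
\item There is an instance $D_0$ with $\Xi_i=\cU_i$ in which the identity minimises $J(\gamma;D_0)$ and every minimiser is a symmetry.
\item Every $a\in\cU_i$ is the unique minimiser of some function in $K_i$.
\end{enumerate}
\end{proposition}

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\ell$ be a real cost on finite action and state sets, and let $\ell'$ be its restriction to a core. Suppose that $n=2$ or that $\ell'$ is fully coupled. Then the following are equivalent:
\begin{enumerate}
\item $\cC(\ell)$ admits a quantum advantage.
\item $\cC(\ell)$ admits a no-signalling advantage.
\item $\ell'$ has a coordination dilemma.
\end{enumerate}
When they hold, the advantage can be realised as follows.
\begin{enumerate}
\item[(a)] If $n=2$, there is one instance in which every entangled pure state gives a quantum advantage. It has $|\Xi_i|\le|\cU_i|+\max\{2,\binom k2\}$, where $k=\min_j|\cU_j|$.
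\item[(b)] If $\ell'$ is fully coupled, there is an instance with $|\Xi_i|\le|\cU_i|+2$ in which an advantage is obtained with at most three agents holding one qubit each.
\end{enumerate}
The implications $1)\Rightarrow2)\Leftrightarrow3)$ hold for every $n\ge2$ and every cost.
\end{theorem}

In particular, condition 3) does not depend on the choice of core. It is also a finite test. Sufficiency is equivalent to the feasibility of \eqref{eq:omega}, switches are found by linear programming, and dilemmas are found by a graph search.

The rest of this section proves $2)\Rightarrow3)$.

\subsection{Ordering the actions}
\begin{definition}
An \emph{ordered system} consists of a finite partially ordered set $S$ and a convex cone $K\subseteq\RR^S$ containing all constant functions, such that:
\begin{enumerate}
\item[(O1)] every point of $S$ is the unique minimiser of some function in $K$;
\item[(O2)] if a function in $K$ has exactly two minimisers, they are comparable.
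\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:order}
Let $\ell$ be reduced and have no dilemma. There are partial orders $\preceq$ on the $\cU_i$ and strictly increasing functions $h_i\in\spn K_i$ such that each $(\cU_i,K_i)$ is an ordered system, and for any two different agents
\begin{equation}\label{eq:dd}
\Delta_z\big((a,a'),(b,b')\big)\ge0\qquad\text{for all $z$, whenever }a\preceq a',\ b\preceq b' .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Reversal permutes the connected components of the graph $\sim$. It fixes none of them, as there is no dilemma. Choose one component from each exchanged pair and call its switches \emph{upward}. If $e,f$ are upward switches of different agents, then $\Delta_z(e,f)\ge0$ for all $z$. Otherwise $e\sim\bar f$, and $\bar f$ would be upward too.

Define
\[
h_i(a)=\sum_{j\neq i}\ \sum_{(b,b')}\ \sum_z\big(\ell(a,b,z)-\ell(a,b',z)\big),
\]
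where $(b,b')$ runs over the upward switches of agent $j$. For an upward $e=(a,a')$, the difference $h_i(a')-h_i(a)$ is the sum of all $\Delta_z(e,f)$ with $f$ upward. It is therefore positive unless $e$ is \emph{idle}, meaning that $\Delta_z(e,f)=0$ for all $z$ and all switches $f$ of other agents.

By Proposition~\ref{prop:anchor}, $\spn K_i$ separates points. A small perturbation within it makes $h_i$ injective and preserves these strict inequalities. Now every switch along which $h_i$ increases is upward or idle. Let $\preceq$ be the reflexive transitive closure of these switches. It is a partial order because $h_i$ increases strictly along it. Property (O2) holds because $h_i$ is injective, and (O1) is part of Proposition~\ref{prop:anchor}. Inequality \eqref{eq:dd} holds for single switches and follows in general by telescoping.
\end{IEEEproof}

A function $F$ of two ordered variables has \emph{decreasing differences} if $F(a,b')+F(a',b)\ge F(a,b)+F(a',b')$ whenever $a\preceq a'$ and $b\preceq b'$. The next lemma, proved in Appendix~\ref{app:product}, carries the order from single decisions to whole strategies.

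\begin{lemma}\label{lem:product}
Let $(A,K_A)$ and $(B,K_B)$ be ordered systems. Let $K$ be the cone of functions $F$ on $A\times B$ that have decreasing differences and satisfy $F(\cdot,b)\in K_A$ and $F(a,\cdot)\in K_B$ for all $a,b$. Then $(A\times B,K)$ is an ordered system under the product order.
\end{lemma}

Both that proof and the next one use the following geometry. Given finitely many ordered systems $(S_x,K_x)$, identify each point of $S_x$ with evaluation at that point, a linear functional on $\spn K_x$. Then $\prod_xS_x$ lies in the vector space $\bigoplus_x(\spn K_x)^*$. The linear functions on this space are the \emph{additive} functions $\sum_xp_x(s_x)$ with $p_x\in\spn K_x$. By (O1), the points of $\prod_xS_x$ are distinct and each is a vertex of their convex hull. Exposing an edge by a linear function gives the following fact.
\begin{enumerate}
\item[(G)] For any function $F$ on $\prod_xS_x$ and any edge of $\conv(\argmin F)$, there are arbitrarily small additive functions $\phi$ such that the minimisers of $F+\phi$ are exactly the two ends of that edge.
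\end{enumerate}

\subsection{Elimination of the classes without a dilemma}
\begin{proposition}\label{prop:elim}
If $\ell$ is reduced and has no dilemma, then $J^*_{\NS}(D)=J^*_\cL(D)$ for every instance $D$.
\end{proposition}
\begin{IEEEproof}
We first realise a no-signalling strategy deterministically on a cover of $D$, a device familiar from graphical models \cite{Vontobel}. Take an optimal vertex $Q$ of $\NS$, and let $m$ be a common denominator of its entries. Choose maps $\beta_\xi:[m]\to\cU$ that send the uniform distribution to $Q(\cdot|\xi)$. Choose maps $\alpha_{i,\xi_i}:[m]\to\cU_i$ that send it to the marginal of agent $i$, which depends only on $\xi_i$. The $i$th component of $\beta_\xi$ then equals $\alpha_{i,\xi_i}\circ\sigma_{\xi,i}$ for some permutation $\sigma_{\xi,i}$ of $[m]$.

Define an instance $\tilde D$ as follows. Draw $(\xi,w)$ from $\PP$ and an independent uniform permutation $\pi$ of $[m]$. Agent $i$ observes $(\xi_i,\sigma_{\xi,i}\pi)$. The strategy $\gamma_i(\xi_i,\tau)=\alpha_{i,\xi_i}(\tau(1))$ produces the actions $\beta_\xi(\pi(1))$. Hence $J^*_\cL(\tilde D)\le J^*_{\NS}(D)$. It remains to find an optimal deterministic strategy of $\tilde D$ that ignores the observed permutation, since such a strategy has the same cost in $D$.

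Regard $F(\gamma)=J(\gamma;\tilde D)$ as a function of one variable $\gamma_x\in\cU_{i(x)}$ for each observation $x$ of each agent $i(x)$. Let $\mathcal F$ be the cone of functions of these variables whose sections lie in the corresponding cones $K_i$ and which have decreasing differences in every two variables. Then $F\in\mathcal F$, by \eqref{eq:cone}, \eqref{eq:dd} and the fact that no term of $F$ contains two variables of one agent.

By telescoping, pairwise decreasing differences give decreasing differences between a block of variables and one further variable. We may therefore apply Lemma~\ref{lem:product} repeatedly, adding one variable at a time. It follows that if a member of $\mathcal F$ has exactly two minimisers, they are comparable.

Take $p_i^\circ$ in the relative interior of $K_i$ and put $F_\eta=F+\eta\sum_xp^\circ_{i(x)}(\gamma_x)$. Choose $\eta>0$ so small that $\argmin F_\eta\subseteq\argmin F$. Small additive perturbations of $F_\eta$ stay in $\mathcal F$. By (G), every edge of $\conv(\argmin F_\eta)$ thus joins comparable points. The linear function $h=\sum_xh_{i(x)}(\gamma_x)$ is then constant on no edge, so it has a unique maximiser $\gamma^*$ on this polytope.

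For a permutation $\nu$, replace each $\gamma_i(\xi_i,\tau)$ by $\gamma_i(\xi_i,\tau\nu)$. This operation preserves $h$. It also preserves $F_\eta$, because $\pi\nu$ is uniform. It therefore fixes $\gamma^*$ for every $\nu$, and so $\gamma^*$ ignores the permutation.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}: Advantages from a Dilemma}\label{sec:adv}
Until the last subsection, $\ell$ is reduced.

\subsection{Embedding a Bell expression in the class}
Let $X$ be a finite set of \emph{sites}. Each site $x$ carries a switch $e_x=(a_x^{+},a_x^{-})$, and $X_i$ denotes the set of sites whose switch belongs to agent $i$. A polynomial
\[
H(s)=c_0+\sum_xc_xs_x-\sum_{\{x,y\}}c_{xy}s_xs_y,\qquad s\in\{\pm1\}^X,
\]
is \emph{admissible} if $c_{xy}>0$ implies $e_x\sim e_y$, and $c_{xy}<0$ implies $e_x\sim\bar e_y$.

Take the observation sets $\Xi_i=\cU_i\sqcup X_i$. A strategy is \emph{anchored} if each agent $i$ plays $a$ on observing $a\in\cU_i$. It is \emph{obedient} if, in addition, the action at each site $x$ is $a_x^+$ or $a_x^-$. We record that action as $s_x=+1$ or $-1$. For an obedient no-signalling strategy, $\EE H$ is defined term by term from its one-agent and two-agent marginals.

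\begin{lemma}\label{lem:embed}
For an admissible $H$, there are an instance $D$ with these observation sets and constants $\alpha>0$, $\beta\in\RR$ such that $J^*_\cL(D)=\alpha\min H+\beta$, and every obedient $Q\in\NS$ has $J(Q;D)=\alpha\,\EE H+\beta$.
\end{lemma}
\begin{IEEEproof}
We assign nonnegative masses and normalise at the end. Consider the event that two agents observe the sites $x,y$, while the state and the other agents' observations are given by a context $z$. For anchored $\gamma$, a mass $\mu$ on this event adds $\mu\,\ell(\gamma(x),\gamma(y),z)$ to the cost. Likewise, by \eqref{eq:cone}, events with a single site $x\in X_i$ can add $p(\gamma(x))$, up to a constant, for any $p\in K_i$. We proceed in four steps.

First, for each $c_{xy}\ne0$ choose $z$ such that $\Delta_z(e_x,e_y)$ has the sign of $c_{xy}$, and use the mass $4c_{xy}/\Delta_z(e_x,e_y)$. On obedient strategies this adds $-c_{xy}s_xs_y$ and an affine function of $s_x,s_y$.

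Second, at each site $x$ add a nonnegative multiple of a function in $K_i$ whose unique minimiser is $a_x^+$, or of one whose unique minimiser is $a_x^-$. These exist by Proposition~\ref{prop:anchor}. Choose the function and the multiple so that the total coefficient of $s_x$ is $c_x$. The cost of an obedient strategy is now $H$ plus a constant.

Third, at each site add a large multiple of a function in $K_i$ with minimisers exactly $a_x^+,a_x^-$. This is constant on obedient strategies, and it makes every best anchored strategy obedient.

Fourth, add a large multiple of the prior of $D_0$. This is constant on anchored strategies. If the multiple is large enough, the restriction $g$ of any optimal $\gamma$ to the observations in the sets $\cU_i$ is optimal for $D_0$, and hence a symmetry. Then $g^{-1}\circ\gamma$ is anchored and has the same cost. This gives $J^*_\cL(D)$.

Each event used contains at most two sites, and its cost under obedience is a polynomial in their signs. The weighted sum of these polynomials is $H$ plus a constant. Taking expectations term by term gives $J(Q;D)$.
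\end{IEEEproof}

It therefore suffices to find an admissible $H$ and an obedient strategy with $\EE H<\min H$. Only the behaviour at the sites has to be specified.

\subsection{No-signalling advantage}
\begin{proposition}\label{prop:ns}
A dilemma implies a no-signalling advantage.
\end{proposition}
\begin{IEEEproof}
Let $e_0\sim\dots\sim e_L=\bar e_0$, so that $L\ge2$, and put $m=2n+1$. Take a site $v$ with switch $e_0$ for each $v\in[m]$. For $v<v'$ and $1\le t<L$, take a site $(v,v',t)$ with switch $e_t$. Writing $(v,v',0)$ for $v$, the polynomial
\[
H=\sum_{v<v'}\Big(-\sum_{t=0}^{L-2}s_{(v,v',t)}s_{(v,v',t+1)}+s_{(v,v',L-1)}s_{v'}\Big)
\]
is admissible. Given $s_v$ and $s_{v'}$, the least value of the bracket is $1-L+s_vs_{v'}$. As $m$ is odd, $\sum_{v<v'}s_vs_{v'}\ge(1-m)/2$. Thus $\min H\ge\binom m2(1-L)+(1-m)/2$.

We use Grigoriev's knapsack pseudo-distribution \cite{Grigoriev}. Say that the sites $v$ and $(v,v',t)$ have \emph{root} $v$. The observed sites have $k\le n$ distinct roots. Give these roots random signs, where each pattern with $j$ plus signs has probability
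\[
\frac{(m/2)_j\,(m/2)_{k-j}}{(m)_k},\qquad (y)_j:=y(y-1)\cdots(y-j+1).
\]
Each agent at a site uses the sign of its root. These numbers are positive, and summing over the sign of one root gives the same formula for $k-1$ roots. They therefore define a no-signalling strategy. Two distinct roots have correlation $-1/(m-1)$, so $\EE H=\binom m2(1-L)-m/2<\min H$.
\end{IEEEproof}

\subsection{Quantum advantage from a dilemma between two agents}
\begin{proposition}\label{prop:two}
Suppose a dilemma of length $L$ involves only two agents. There is an instance, with $\max\{2,L/2\}$ sites for each of them and none for the others, in which every entangled pure state shared by these two gives a quantum advantage.
\end{proposition}
\begin{IEEEproof}
The agents alternate, so $L$ is even. If $L=2$, use the dilemma $e_0\sim e_1\sim e_0\sim e_1\sim\bar e_0$ instead. We may thus assume $L\ge4$. Give site $t\in\{0,\dots,L-1\}$ the switch $e_t$. The chained Bell expression \cite{BC}
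\[
H=-\sum_{t=0}^{L-2}s_ts_{t+1}+s_{L-1}s_0
\]
is admissible, and $\min H=2-L$.

We adapt Gisin's measurements \cite{Gisin}. Write the state in Schmidt form as $\sum_j\sqrt{\mu_j}\ket{jj}$ with $\mu_0,\mu_1>0$. Put $\mu=\mu_0+\mu_1$, $\kappa=2\sqrt{\mu_0\mu_1}/\mu$ and $\varphi=\arctan\kappa$. At site $t$, measure the observable that equals
\[
\begin{pmatrix}\cos\theta_t&\sin\theta_t\\ \sin\theta_t&-\cos\theta_t\end{pmatrix}
\]
on the span of $\ket0,\ket1$ and the identity on its complement. For sites $t,t'$ of different agents,
\[
\EE\,s_ts_{t'}=\mu(\cos\theta_t\cos\theta_{t'}+\kappa\sin\theta_t\sin\theta_{t'})+1-\mu .
\]
Choose $\theta_0=\dots=\theta_{L-4}=0$ and $(\theta_{L-3},\theta_{L-2},\theta_{L-1})=(\varphi,\pi/2,\pi-\varphi)$. Then
\[
\EE H=\mu\big(4-L-2\cos\varphi-2\kappa\sin\varphi\big)+(1-\mu)(2-L)=2-L-2\mu\big(\sqrt{1+\kappa^2}-1\big)<\min H .
\]
The instance given by Lemma~\ref{lem:embed} does not depend on the state.
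\end{IEEEproof}

\subsection{Quantum advantage from a dilemma of length three}
Here each pair of agents may have couplings of only one sign, as in the channel access example. The W state is known to violate Bell inequalities with only one-agent and two-agent terms \cite{WBAGV}. We need such an inequality with all couplings of the same sign, and obtain it by an argument in the style of Hardy \cite{Hardy}.

\begin{proposition}\label{prop:three}
A dilemma of length three implies a quantum advantage. Three agents have two sites and one qubit each, and the others have none.
\end{proposition}
\begin{IEEEproof}
In $e_0\sim e_1\sim e_2\sim\bar e_0$, the switches $e_0,e_1,e_2$ belong to three different agents. Give the first agent two sites with switch $e_0$, the second two sites with switch $\bar e_1$, and the third two sites with switch $e_2$. Then $e_x\sim\bar e_y$ for any sites $x,y$ of different agents. Denote the bits $(1+s_x)/2$ at these sites by $a_1,a_2$, by $b_{-1},b_{-2}$, and by $c_1,c_{-1}$, respectively. On bits,
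\[
T(a,b,c):=1-a-b-c+ab+bc+ca=\mathbf 1[a=b=c].
\]
Put
\[
H=T(a_1,b_{-2},c_1)+T(a_2,b_{-1},c_{-1})+a_2b_{-2}+a_1b_{-1}+b_{-1}c_1-a_2b_{-1}.
\]
The last term cancels against a monomial of the second. All quadratic coefficients are therefore nonnegative, and $H$ is admissible.

We have $\min H\ge0$. Indeed, the last term matters only if $a_2=b_{-1}=1$. In that case the three products before it sum to $b_{-2}+a_1+c_1$. If this sum is zero, the first term equals $1$.

Let the agents share $(\ket{100}+\ket{010}+\ket{001})/\sqrt3$. At the site with subscript $j$, measure in the basis proportional to $\ket0-\epsilon j\ket1$ (bit $0$) and $\ket1+\epsilon j\ket0$ (bit $1$). For subscripts $j,k,l$, the amplitudes of the outcomes $000$, $111$ and $110$ are
\[
-\epsilon(j+k+l),\qquad \epsilon^2(jk+kl+lj),\qquad \epsilon(j+k)-\epsilon^3jkl,
\]
each multiplied by $(1+O(\epsilon^2))/\sqrt3$. Hence
\[
\EE\,T(a_j,b_k,c_l)=\tfrac13\epsilon^2(j+k+l)^2+O(\epsilon^4),\qquad \EE\,a_jb_k=\tfrac13\epsilon^2(j+k)^2+O(\epsilon^4),
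\]
and similarly for the other pairs of agents. The subscripts sum to zero in each of the first five terms of $H$, and to one in the last. So $\EE H=-\epsilon^2/3+O(\epsilon^4)$, which is negative for small $\epsilon>0$.
\end{IEEEproof}

\subsection{Completion of the proof}
By Proposition~\ref{prop:restrict} we may replace $\ell$ by $\ell'$. Inequality \eqref{eq:hier} gives $1)\Rightarrow2)$, and Propositions~\ref{prop:elim} and~\ref{prop:ns} give $2)\Leftrightarrow3)$. None of these uses an assumption on $n$ or on the coupling. Now assume 3), and take a shortest dilemma $e_0\sim\dots\sim e_L$.

Let $n=2$. For $0\le t<t'<L$, either of the equalities $e_{t'}=e_t$ and $e_{t'}=\bar e_t$ would give a shorter dilemma. Each agent therefore contributes $L/2$ distinct unordered pairs of actions, and $L/2\le\binom k2$. Proposition~\ref{prop:two} gives 1) and (a).

Let the cost be fully coupled. If $L=2$ or $L=3$, apply Proposition~\ref{prop:two} or~\ref{prop:three}. Let $L\ge4$. If some $e_t$ and $e_{t+2}$ belonged to different agents, then $e_t\sim e_{t+2}$ or $e_{t+2}\sim\bar e_t$. This would give a dilemma of length $L-1$ or $3$. Hence only two agents occur, and $L$ is even. Similarly $e_0\sim e_3$ or $e_3\sim\bar e_0$, which gives a dilemma of length $L-2$ or $4$. Thus $L=4$, and Proposition~\ref{prop:two} applies with two sites per agent. This proves 1) and (b). \hfill$\blacksquare$

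\section{Binary Teams Revisited}\label{sec:binary}
\begin{corollary}\label{cor:binary}
Let $n=2$ and $\cU_1=\cU_2=\{0,1\}$, with any finite $\Xi_W$ and any real cost. Then $\cC(\ell)$ admits a quantum advantage if and only if all of the following hold:
\begin{enumerate}
\item[(i)] no pair of actions is optimal in every state;
\item[(ii)] neither agent has an action that is a best response in every state to both actions of the other;
\item[(iii)] $\Delta_w=\ell(0,1,w)+\ell(1,0,w)-\ell(0,0,w)-\ell(1,1,w)$ takes both a positive and a negative value.
\end{enumerate}
Four observations per agent then suffice.
\end{corollary}
\begin{IEEEproof}
If (i) or (ii) fails, some core leaves one agent a single action, so there is no dilemma.

Conversely, suppose $\ell$ is not reduced, say with $\{a\}\times\cU_2$ sufficient. By \eqref{eq:omega} there is a stochastic matrix $P$ with
\[
\sum_{b'}P(b,b')\,\ell(a,b',w)\le\ell(a',b,w)\qquad\text{for all }a',b,w .
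\]
If $P$ is the identity, (ii) fails. Otherwise $P(b,b')>0$ for some $b\ne b'$. Taking $a'=a$ gives $\ell(a,b',w)\le\ell(a,b,w)$ for all $w$. The displayed inequality then shows that $(a,b')$ is optimal in every state, so (i) fails.

Thus (i) and (ii) together say that $\ell$ is reduced. Each agent then has just one switch and its reverse, so a dilemma exists exactly when (iii) holds. Theorem~\ref{thm:main} completes the proof.
\end{IEEEproof}

The costs of \cite{DK} are $\ell(\cdot,\cdot,0)=M$ and $\ell(\cdot,\cdot,1)=\chi N$, with $M,N\in\{0,-1\}^{2\times2}$ and $\chi>0$. The \emph{orbit} of $(M,N)$ is generated by relabelling actions, exchanging the agents, and exchanging $M$ with $N$. The CAC, $\frac12$-CAC and OR pairs have $(-M,-N)$ equal, respectively, to
\[
\left(\begin{pmatrix}1&0\\0&1\end{pmatrix},\begin{pmatrix}0&1\\1&0\end{pmatrix}\right),\qquad
\left(\begin{pmatrix}1&0\\0&0\end{pmatrix},\begin{pmatrix}0&1\\1&0\end{pmatrix}\right),\qquad
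\left(\begin{pmatrix}1&0\\0&0\end{pmatrix},\begin{pmatrix}0&1\\1&1\end{pmatrix}\right).
\]
Their orbits have $2$, $8$ and $8$ members. The main theorem of \cite{DK} states that, with binary observations, exactly the first two orbits admit a quantum advantage.

\begin{corollary}
With arbitrary finite observation sets, a pair $(M,N)$ admits a quantum advantage if and only if it lies in one of these three orbits. The other $238$ pairs admit no no-signalling advantage. Three observations per agent suffice for the OR orbit.
\end{corollary}
\begin{IEEEproof}
Condition (i) says that $M$ and $N$ are nonzero with disjoint supports. Condition (iii) says, after exchanging them if necessary, that the support of $M$ has a strict majority of diagonal cells and that of $N$ a strict majority of off-diagonal cells. If either support also has a cell of the other kind, then the supports have sizes three and one, which is the OR orbit. Otherwise, sizes $(2,2)$ give CAC, and sizes $(1,2)$ or $(2,1)$ give the $\frac12$-CAC orbit. For sizes $(1,1)$ the two cells share a row or a column, so (ii) fails. The three displayed pairs satisfy (i)--(iii) by inspection.

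For the last claim we may take $\chi=1$, since $\chi$ can be absorbed in the prior. Put probability $1/4$ on $(\xi_1,\xi_2,w)=(2,2,0)$, and $1/8$ on each of
\[
(0,0,0),\ (0,1,0),\ (1,0,0),\ (1,1,1),\ (0,2,1),\ (2,0,1).
\]
Let $a_x$ and $b_y$ indicate that agents 1 and 2 play $0$ on observing $x$ and $y$. Then
\[
8J=-3-2a_2b_2+a_0b_2+a_2b_0-(a_0b_0+a_0b_1+a_1b_0-a_1b_1).
\]
The bracket is at most $2$, so $8J\ge-5$ if $a_2b_2=0$. If $a_2=b_2=1$, put $s_x=2a_x-1$ and $t_y=2b_y-1$. Then
\[
8J=-\tfrac92-\tfrac14(s_0t_0+s_0t_1+s_1t_0-s_1t_1).
\]
The CHSH expression \cite{CHSH} in this bracket is at most $2$ classically, and reaches $2\sqrt2$ with a maximally entangled pair of qubits. Hence $J^*_\cL=-5/8$ and $J^*_\cQ\le-(9+\sqrt2)/16<-5/8$.
\end{IEEEproof}

\section{Conclusion}
For two agents with any finite cost table, and for any number of agents with a fully coupled one, entanglement helps under some prior exactly when the core has a coordination dilemma. The dilemma characterises the no-signalling advantage for all finite teams. We have not settled the quantum case when three or more agents have a dilemma, but every dilemma involves at least three agents and has length at least four. Such costs lie in finitely many hyperplanes. The simplest is a ring of four agents with binary actions, in which only neighbours interact, three links favour agreement and one favours disagreement.

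\appendices
\section{Proofs of the Propositions in Section~\ref{sec:core}}\label{app:core}
Both proofs use the following matrix game. The minimiser picks a tuple $g$ of maps $g_i:\cU_i\to\cV_i$, the maximiser picks $(u,w)$, and the payoff is $\ell(g(u),w)-\ell(u,w)$. A mixed strategy of the maximiser is an instance $D$ with $\Xi_i=\cU_i$, and the expected payoff is $J(g;D)-J(\mathrm{id};D)$.

\subsection{Proof of Proposition~\ref{prop:restrict}}
Since $\cV$ is sufficient, every mixed strategy of the maximiser has a reply with payoff at most zero. The minimax theorem gives \eqref{eq:omega}.

Now take any instance and any strategy $Q$, and let each agent apply $g_i$ to its action. The resulting strategy has values in $\cV$, and it is local, quantum or no-signalling whenever $Q$ is. By \eqref{eq:omega}, its cost averaged over $\omega$ is at most that of $Q$. So some $g$ does not increase the cost. \hfill$\blacksquare$

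\subsection{Proof of Proposition~\ref{prop:anchor}}
Take $\cV=\cU$. The game has value zero, since the minimiser can pick the identity and the maximiser can pick a minimiser of $\ell$. By strict complementarity \cite{GT}, every finite matrix game has a pair of optimal mixed strategies in which each player gives positive probability to every pure best reply to the other. Let $(\omega,D_0)$ be such a pair. Then \eqref{eq:omega} holds, the identity is optimal in $D_0$, and every optimal deterministic strategy of $D_0$ lies in the support of $\omega$.

Let $\gamma$ be an optimal deterministic strategy in any instance. By \eqref{eq:omega}, so is $g\circ\gamma$ for every $g$ in the support of $\omega$. Hence $\prod_ig_i(\cU_i)$ is sufficient. As $\ell$ is reduced, every such $g$ is a tuple of permutations.

The two sides of \eqref{eq:omega} now have the same sum over $(u,w)$, so equality holds throughout. Thus $\ell$ is a convex combination of the functions $\ell(g(\cdot),\cdot)$, each of which has the same Euclidean norm as $\ell$. By strict convexity, each of them equals $\ell$. This proves part 1).

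For part 2), change the identity strategy of $D_0$ only at the observation $a$ of agent $i$, and play $a'$ there. As a function of $a'$, the cost belongs to $K_i$. For $a'\ne a$ the strategy is not a symmetry, so it is not optimal. Hence $a$ is the unique minimiser. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}
For $p\in K_A$ and $p'\in K_B$, the function $p(a)+p'(b)$ lies in $K$. So $K$ contains the constants, and each $s\in A\times B$ is the unique minimiser of some $\phi_s$ of this form. This gives (O1). To prove (O2), suppose that $F^0\in K$ has exactly two minimisers and that they are incomparable. We use the embedding of $A\times B$ described before (G).

\emph{Step 1: a quadratic form.} The sections of $F^0$ lie in $\spn K_A$ and $\spn K_B$, so $F^0\in\spn K_A\otimes\spn K_B$. It therefore extends to a bilinear function on the two dual spaces. Thus $q(x,y)=-F^0(x,y)$ is a quadratic form on their direct sum, possibly indefinite. Its symmetric bilinear form is
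\[
\langle(x,y),(x',y')\rangle=-\tfrac12\big(F^0(x,y')+F^0(x',y)\big).
\]
For points of $A\times B$,
\begin{equation}\label{eq:q}
q\big((a',b')-(a,b)\big)=F^0(a,b')+F^0(a',b)-F^0(a,b)-F^0(a',b').
\end{equation}
The right side is unchanged when an additive function is added to $F^0$. Since $F^0$ has decreasing differences,
\begin{equation}\label{eq:acute}
\langle r_1'-r_1,\ r_2'-r_2\rangle\ge0\qquad\text{whenever }r_1\preceq r_1',\ r_2\preceq r_2' .
\end{equation}

\emph{Step 2: a minimal incomparable pair.} Let $\mathcal G$ be the set of functions $\theta F^0+\phi$, with $\theta\ge0$ and $\phi$ additive, whose sections lie in the relative interiors of $K_A$ and $K_B$. It is convex. It is also preserved by positive scaling, by adding constants, and by small additive perturbations. Call a pair of distinct points \emph{exposed} if it is the set of minimisers of a member of $\mathcal G$. By (G), if $F\in\mathcal G$, the ends of each edge of $\conv(\argmin F)$ form an exposed pair. An exposed pair that agrees in one coordinate is comparable, by (O2) applied to a section.

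The two minimisers $s_0,t_0$ of $F^0$ are exposed. To see this, take $p,p'$ in the relative interiors of $K_A,K_B$. Choose $\lambda,\lambda'\ge0$ so that $p+p'+\lambda\phi_{s_0}+\lambda'\phi_{t_0}$ has equal values at $s_0$ and $t_0$, and add a small positive multiple of it to $F^0$.

Among the incomparable exposed pairs, choose $s=(a,b)$, $t=(a',b')$ with $d=q(t-s)$ least. Then $a\ne a'$ and $b\ne b'$. Let $F=\theta F^0+\phi\in\mathcal G$ vanish at $s,t$ and be positive elsewhere. By \eqref{eq:q}, $\theta d=F(a,b')+F(a',b)>0$. So $\theta>0$ and $d>0$, and we rescale to $\theta=1$.

\emph{Step 3: creating a third minimiser.} For $r=(a'',b'')$ put
\[
\sigma(r)=F(a'',b)+F(a,b''),\qquad \tau(r)=F(a'',b')+F(a',b''),\qquad G=\sigma+\tau-d .
\]
Both $\sigma$ and $\tau$ are positive outside $\{s,t\}$. By \eqref{eq:q},
\[
q(r-s)=\sigma(r)-F(r),\qquad q(r-t)=\tau(r)-F(r).
\]
The function $G$ is additive, belongs to $\mathcal G$, and vanishes at $s$ and $t$. Hence $G(a,b')+G(a',b)=0$, and $G\le0$ at some third point. So there is a least $\epsilon\in(0,1]$ for which $F_\epsilon=(1-\epsilon)F+\epsilon G$ vanishes at a point outside $\{s,t\}$. Then $F_\epsilon\in\mathcal G$ and $F_\epsilon\ge0$. Let $Z$ be its zero set.

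For $r\in Z\setminus\{s,t\}$ we have $F(r)>0$ and $G(r)\le0$, and the latter inequality is strict if $\epsilon<1$. Thus $\sigma(r)+\tau(r)\le d$, which gives
\begin{equation}\label{eq:obtuse}
q(r-s)+q(r-t)<d,\qquad |q(r-s)-q(r-t)|<d .
\end{equation}

\emph{Step 4: a face with comparable edges.} We claim that $\conv Z$ has a face $R$ that contains $s$, $t$ and a third vertex, and in which every edge other than $[s,t]$ joins comparable points.

If $\epsilon=1$, then $Z$ is the set of minimisers of an additive function, so it is a product set. Each edge of $\conv Z$ then changes only one coordinate. By Step 2, we may take $R=\conv Z$.

If $\epsilon<1$, the linear function $G$ shows that $[s,t]$ is an edge of $\conv Z$. This polytope has at least three vertices, so the edge lies in a two dimensional face $R$. Since $q(t-s)\neq0$, the plane of $R$ has a second direction orthogonal to $t-s$ for $\langle\cdot,\cdot\rangle$. We can therefore choose affine coordinates $(x,y)$ on this plane in which $s=(-1,0)$, $t=(1,0)$ and
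\[
q=\tfrac d4(x^2+\kappa y^2)\qquad\text{for some }\kappa\in\RR .
\]
For any other vertex $r=(x,y)$ of $R$, the inequalities \eqref{eq:obtuse} read $x^2+\kappa y^2<1$ and $|x|<1$. Consider the seminorm $\|(x,y)\|=(x^2+\max\{\kappa,0\}\,y^2)^{1/2}$. Then $\|r\|<1$, while $\|s\|=\|t\|=1$. For every edge $[r,r']$ of $R$ other than $[s,t]$, it follows that
\[
q(r'-r)\le\tfrac d4\big(\|r\|+\|r'\|\big)^2<d .
\]
The pair $\{r,r'\}$ is exposed, so it is comparable by the minimality of $d$. This proves the claim.

\emph{Step 5: the contradiction.} Let $r\notin\{s,t\}$ be a vertex of $R$. The vectors $s-r$ and $t-r$ are nonnegative combinations of the edge directions at $r$. If the neighbours of $r$ were all above $r$, or all below it, then \eqref{eq:acute} would give $\langle s-r,t-r\rangle\ge0$. But by \eqref{eq:obtuse},
\[
2\langle s-r,t-r\rangle=q(r-s)+q(r-t)-d<0 .
\]
So every vertex of $R$ other than $s,t$ has a neighbour above it and a neighbour below it. Start at such a vertex. Walking upwards must reach $s$ or $t$, and so must walking downwards. The first endpoint is strictly above the second, so they are $s$ and $t$ in some order. Hence $s$ and $t$ are comparable, contrary to their choice. \hfill$\blacksquare$

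\end{document}
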